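\documentclass[12pt,fleqn]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{natbib}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bs}{\boldsymbol}
\newcommand{\mb}{\mathbf}
\newcommand{\eps}{\varepsilon}
\newcommand{\cI}{\mathcal{I}}
\newtheorem{Theorem}{Theorem}
\newtheorem{Corollary}{Corollary}
\allowdisplaybreaks

\title{Tail dependence convergence rate from the skew $t$ to the skew normal: a uniform formula for a class of scale mixtures}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent We obtain one formula for the tail dependence function of a scale mixture, covering both tail dependent and tail independent models. The parent vector is a linear image of a vector with density proportional to $e^{-V}$, where $V$ is convex and homogeneous, and the Laplace transform of the mixing law has a non-decreasing local index $\xi$. For a given parent and large $\xi$ the relative error is $O(\xi^{-1}\log^2\xi)$, uniformly in the mixing law and the level $u$. For the skew $t$ with $\eta$ degrees of freedom, in any dimension and with any skewness, this gives an explicit equivalent as $\eta\to\infty$ and $u\to0^+$ at arbitrary relative speeds. In this limit the skew normal rate is accurate if and only if $\log u=o(\sqrt\eta)$, and the tail dependence coefficient is accurate if and only if $\eta u^{2/\eta}\to0$.
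\end{abstract}

\section{Introduction}
Let $\mb X=(X_1,\dots,X_d)^T$, $d\ge2$, have continuous marginal distribution functions $F_1,\dots,F_d$ and copula $C$. Its lower tail dependence function and coefficient are
\[
\lambda_L(u)=\frac{C(u,\dots,u)}{u},\qquad \lambda_L=\lim_{u\to0^+}\lambda_L(u).
\]
Two separate theories describe $\lambda_L(u)$ for small $u$. When $\lambda_L>0$, one expands $\lambda_L(u)-\lambda_L$. When $\lambda_L=0$, one seeks the form proposed by \citet{ledf1997},
\begin{equation}
\lambda_L(u)=u^{\kappa-1}L(u), \label{LT}
\end{equation}
with $L$ slowly varying and $\kappa$ the tail order of \citet{hua2011}. At a positive level the counterpart of $1/\kappa$ is the local coefficient
\[
\alpha(u)=\Bigl(\frac{d\log C(u,\dots,u)}{d\log u}\Bigr)^{-1}.
\]
The derivative exists almost everywhere, as $C$ is Lipschitz, and statements about $\alpha(u)$ refer to levels where it exists.

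The skew normal vector $\mb Y\sim SN_d(\bs\theta,R)$ of \citet{azza1996} has density $2\phi_d(\mb y,R)\Phi(\bs\theta^T\mb y)$, where $R$ is a non-singular correlation matrix. Dividing $\mb Y$ by the square root of an independent $\chi^2_\eta/\eta$ variable gives the skew $t$ \citep{bran2001,azza2003}. The two distributions belong to different theories. For the bivariate skew $t$, \citet{fung2014} extended a result of \citet{mann2011} to
\begin{equation}
\lambda_L(u)-\lambda_L=\mathcal K(\eta,R,\bs\theta)u^{2/\eta}+O(u^{4/\eta}). \label{trate}
\end{equation}
For the bivariate skew normal, \citet{fung2015} established (\ref{LT}) when $\theta_1=\theta_2$, and \citet{fung2022} removed that restriction. The 2015 paper points out that, although one distribution is the limit of the other, letting $\eta\to\infty$ in (\ref{trate}) appears to reveal nothing about the skew normal rate. It also needs separate arguments for the two signs of the skewness.

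The same gap arises for other scale mixtures, including those designed to move between tail dependence and tail independence \citep{huse2017}. For a fixed radial or mixing law much is known. \citet{hash2007,hash2010} gave joint tail asymptotics for elliptical laws in the Gumbel domain, \citet{nold2014} read the tail order from the shape of the level sets of a density, \citet{joe2019} found tail densities of skew-elliptical laws, and \citet{enge2019} classified bivariate random scale constructions. These results fix the model and then let $u\to0^+$. Our aim is a formula whose error is controlled while the model varies too.

We work in the following setting. Let $q\ge1$, and let $V:\R^n\to[0,\infty]$ be convex, with $V(s\mb z)=s^qV(\mb z)$ for $s>0$, and with $\{V\le1\}$ compact and of non-empty interior. Let $\mb Z$ have density $ce^{-V}$, let $A$ be a $d\times n$ matrix, and let $G>0$ be independent of $\mb Z$. The model is
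\begin{equation}
\mb X=G^{-1/q}\mb Y,\qquad \mb Y=A\mb Z,\qquad p=P(Y_1<0,\dots,Y_d<0)>0. \label{model}
\end{equation}
We call $\mb Y$ the parent, and write $H$ and $H_i$ for its joint and marginal distribution functions. Any centred normal vector conditioned on an open convex cone is a possible $\mb Z$, with $q=2$. A half-space gives the skew normal. About $G$ we assume throughout that
\begin{equation}
\xi(w)=-\frac{w\psi'(w)}{\psi(w)}\ \text{ is non-decreasing on }(0,\infty),\quad\text{where }\psi(w)=Ee^{-wG}. \label{mix}
\end{equation}
This holds for $G=1$, when $\xi(w)=w$. It also holds whenever $\log G$ has a log-concave density, because $\psi(e^x)$ is then the survival function of a log-concave law, that of $\log T-\log G$ with $T$ an independent standard exponential. Thus gamma, inverse gamma, generalised inverse Gaussian, lognormal and Weibull mixing are covered, as is the family of \citet{huse2017}. We assume no regular variation of $\psi$ and no smoothness of $V$.

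Our main result expresses $\lambda_L(u)$ through a single value of $H$. For a given parent, the relative error is $O(\xi^{-1}\log^2\xi)$ as $\xi=\xi(\psi^{-1}(u))\to\infty$, uniformly over all laws satisfying (\ref{mix}). For the skew $t$ we also find that, if $\kappa$ is the tail order of the parent skew normal, then
\begin{equation}
1-\alpha(u)\sim(1-1/\kappa)\,u^{2/\eta} \label{cross}
\end{equation}
as $\eta\to\infty$ and $u\to0^+$ in any manner. We determine exactly where in this double limit $\lambda_L(u)$ is equivalent to $\lambda_L$, and where to its skew normal counterpart. The two ranges are far apart, and the new formula covers both of them and the range between.

Section 2 compares the mixture with its parent on an arbitrary convex set and deduces the behaviour of the quantile function. Section 3 gives the main result, followed by its consequences for gamma mixing and for skew normal parents.

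\section{Convex sets and the quantile function}
Since $\psi$ is log-convex, $\xi(w)/w$ is non-increasing. Together with (\ref{mix}) this gives
\begin{equation}
1\le \xi(sw)/\xi(w)\le s,\qquad s\ge1. \label{lip}
\end{equation}
Put $h=n/q$. By homogeneity $V(\mb Z)$ is a gamma variable with shape $h\le n$ and rate $1$, so
\begin{equation}
P(V(\mb Z)\ge w)\le(1+w)^ne^{-w}. \label{gam}
\end{equation}
For a convex set $K\subset\R^n$ define
\[
\mu(K)=P(G^{-1/q}\mb Z\in K),\qquad \cI(K)=-\frac{d}{ds}\log\mu(s^{1/q}K)\Big|_{s=1}.
\]

\begin{Theorem}\label{convex}
Let $K$ be convex with $P(\mb Z\in K)>0$. Suppose that $w=\inf_KV>0$ and $\xi(w)\ge4n$. Then, with absolute implied constants,
\begin{enumerate}
\item[(a)] for every $y>0$ with $\tau=|\log(y/w)|\le1$,
\[
\mu(K)=\psi(y)e^{\xi(y)}P\Bigl(\mb Z\in\Bigl(\frac{\xi(y)}{y}\Bigr)^{1/q}K\Bigr)\exp\Bigl\{O\Bigl(\frac{n^2}{\xi(w)}+\tau^2\xi(w)\Bigr)\Bigr\};
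\]
\item[(b)] $\cI(K)=\xi(w)+O(n)$.
\end{enumerate}
\end{Theorem}

\begin{proof}
We first study the parent. For $\beta>0$ let
\[
M(\beta)=\int_Ke^{-\beta(V(\mb z)-w)}d\mb z,\qquad m(\beta)=e^{\beta w}P(\mb Z\in\beta^{1/q}K)=c\beta^hM(\beta).
\]
The function $M$ is smooth, non-increasing and log-convex. We also use an observation found in \citet{frad2016}. Let $V_K$ equal $V$ on $K$ and $\infty$ elsewhere. Then
\[
\beta^nM(\beta)=e^{\beta w}\int\exp\{-\beta V_K(\mb z/\beta)\}\,d\mb z ,
\]
and $\beta V_K(\mb z/\beta)$ is jointly convex in $(\beta,\mb z)$. Marginals of log-concave functions are log-concave \citep{prek1973}, so $\beta^nM(\beta)$ is log-concave.

By convexity, $K\cap\{V<w'\}$ has positive volume for every $w'>w$. Hence $\beta^{-1}\log M(\beta)\to0$ as $\beta\to\infty$, and the concave function $\log(\beta^nM(\beta))$ must be non-decreasing. Therefore $\omega(\beta)=-\beta M'(\beta)/M(\beta)$ lies in $[0,n]$, and
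\begin{equation}
|\beta m'(\beta)/m(\beta)|=|h-\omega(\beta)|\le n. \label{mlip}
\end{equation}
Write $\xi=\xi(w)$, $\beta_0=\xi/w$ and $\omega=\omega(\beta_0)$. Comparing $\log M$ and $\log(\beta^nM)$ with their tangents at $\beta_0$ gives
\begin{equation}
x^he^{-\omega(x-1)}\le\frac{m(\beta_0x)}{m(\beta_0)}\le x^{h-n}e^{(n-\omega)(x-1)},\qquad x>0. \label{tangent}
\end{equation}

We turn to the mixing variable. Let $U$ have the law of $G/\beta_0$ under the probability measure with density $e^{-wG}/\psi(w)$. Then $EU=1$ and
\[
\mu(K)=E\bigl(e^{-wG}m(G)\bigr)=\psi(w)\,Em(\beta_0U).
\]
By (\ref{mix}), $\log\psi(t)$ is a concave function of $\log t$, so
\begin{equation}
Ee^{-sU}=\frac{\psi(w(1+s/\xi))}{\psi(w)}\le(1+s/\xi)^{-\xi},\qquad s>-\xi. \label{mgf}
\end{equation}
For $0\le k\le2n\le\xi/2$ this gives $EU^k\le Ee^{k(U-1)}\le e^{k^2/\xi}$. Integrating (\ref{mgf}) against $s^{2n-1}/\Gamma(2n)$ over $s>0$ gives
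\[
EU^{-2n}\le\frac{\xi^{2n}}{(\xi-1)\cdots(\xi-2n)}\le e^{8n^2/\xi}.
\]
With Lyapunov's inequality we obtain
\begin{equation}
\max\bigl(EU^k,\;EU^{-k},\;Ee^{k(U-1)}\bigr)\le e^{8n^2/\xi},\qquad 0\le k\le2n. \label{moments}
\end{equation}

Put $x=U$ in (\ref{tangent}) and take expectations. On the right we use the Cauchy--Schwarz inequality. On the left, Jensen's inequality gives the lower bound $\exp(hE\log U)\ge1/EU^{-h}$. By (\ref{moments}),
\[
\Bigl|\log\frac{\mu(K)}{\psi(w)m(\beta_0)}\Bigr|\le\frac{8n^2}{\xi},
\]
which is (a) for $y=w$.

For other $y$, let $\beta(t)=\xi(t)/t=-(\log\psi)'(t)$. By (\ref{lip}), $\log\beta(t)$ is $1$-Lipschitz in $\log t$. The main term in (a) equals $\psi(y)e^{\beta(y)(y-w)}m(\beta(y))$. By (\ref{mlip}), the logarithm of its ratio to $\psi(w)m(\beta_0)$ is
\[
\int_w^y(\beta(y)-\beta(t))\,dt+O(n\tau)=O(\tau^2\xi+n\tau).
\]
Since $n\tau\le n^2/\xi+\tau^2\xi$, part (a) follows.

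For (b), differentiate $\mu(s^{1/q}K)=E(e^{-swG}m(sG))$ under the expectation. This is allowed because, by (\ref{gam}) and (\ref{mlip}), the derivative of the integrand is bounded for $s$ near $1$. We get
\begin{equation}
\cI(K)=wg-r,\qquad |r|\le n,\qquad g=E(G\mid G^{-1/q}\mb Z\in K). \label{index}
\end{equation}
By (\ref{mlip}), $\beta^nm(\beta)$ is non-decreasing and $\beta^{-n}m(\beta)$ is non-increasing. Chebyshev's association inequality therefore gives
\[
\frac{EU^{1-n}}{EU^{-n}}\le\frac{wg}{\xi}=\frac{E(Um(\beta_0U))}{Em(\beta_0U)}\le\frac{EU^{n+1}}{EU^n}.
\]
The function $k\mapsto\log EU^k$ is convex, is non-negative at $\pm n$, and is at most $8n^2/\xi$ at $\pm2n$. Its slope is thus at most $8n/\xi$ across $[n,n+1]$ and at least $-8n/\xi$ across $[-n,1-n]$. Hence $wg=\xi+O(n)$.
\end{proof}

We now specialise to orthants. Let $s_i=\max\{-(A\mb z)_i:V(\mb z)\le1\}$, which is positive since $p>0$. For non-zero $\mb x\in[0,\infty)^d$ put
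\[
K(\mb x)=\{\mb z:(A\mb z)_i\le-s_ix_i^{1/q}\text{ whenever }x_i>0\},\qquad Q(\mb x)=\min_{K(\mb x)}V .
\]
Then $K(s\mb x)=s^{1/q}K(\mb x)$. The function $Q$ is finite, non-decreasing and homogeneous of degree one, and $Q(\mb e_i)=1$ for each unit coordinate vector $\mb e_i$. From now on
\[
\kappa=Q(1,\dots,1)\ge1 .
\]
Theorem \ref{main}(b) will confirm that this is the tail order of the parent.

To a level $u\in(0,1)$ we attach the quantities
\begin{equation}
y=\psi^{-1}(u),\qquad \xi_1=\xi(y),\qquad \eps=\frac{n\log\xi_1+\log(1/p)}{\xi_1}. \label{level}
\end{equation}
We call $u$ \emph{admissible} if $\xi_1>3$ and $\eps<\eps_0$, where $\eps_0>0$ is a sufficiently small constant depending only on $q$. In that case $\xi_1$ is large and $n\le\eps\xi_1$. Every smaller level is also admissible, with no larger $\eps$. The level $e^{-\xi_1}$ is admissible for $G=1$, with the same $\eps$. Unless $V$ and $A$ are said to be fixed, implied constants depend only on $q$.

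\begin{Theorem}\label{quantile}
If $u$ is admissible, then for $i=1,\dots,d$,
\[
F_i^{-1}(u)=-s_iy^{1/q}(1+O(\eps))=(y/\xi_1)^{1/q}H_i^{-1}(e^{-\xi_1})\,(1+O(\eps^2)).
\]
\end{Theorem}

\begin{proof}
We first show that, with $w=Q(\mb x)$,
\begin{equation}
pe^{-1}\{q(1+w)\}^{-n}\le e^wP(\mb Z\in K(\mb x))\le(1+w)^n. \label{crude}
\end{equation}
The upper bound follows from (\ref{gam}). For the lower bound, let $\mb z_0$ minimise $V$ on $K(\mb x)$, and put $\vartheta=1/\{q(1+w)\}$. If all coordinates of $A\mb z$ are negative, then $\mb z_0+\vartheta\mb z\in K(\mb x)$. By convexity and $(1-\vartheta)^q\ge w/(1+w)$,
\[
V(\mb z_0+\vartheta\mb z)\le(1-\vartheta)^{1-q}w+\vartheta V(\mb z)\le1+w+V(\mb z).
\]
Integrating over these $\mb z$ gives $P(\mb Z\in K(\mb x))\ge\vartheta^ne^{-1-w}p$, as required.

Suppose $w\ge y/2$, so that $\xi(w)\ge\xi_1/2$. Apply Theorem \ref{convex}(a) with $\tau=0$, and then (\ref{crude}) at $\xi(w)\mb x/w$. This gives
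\[
\log\mu(K(\mb x))-\log\psi(w)=O\bigl(n\log\xi(w)+\log(1/p)\bigr)=O(\eps\,\xi(w)).
\]
On $[w/2,2w]$ the derivative of $-\log\psi(t)$ with respect to $\log t$ is at least $\xi(w)/2$. Consequently
\begin{equation}
\psi^{-1}\bigl(\mu(K(\mb x))\bigr)=Q(\mb x)(1+O(\eps))\qquad\text{if }Q(\mb x)\ge y/2. \label{arch}
\end{equation}

By Theorem \ref{convex}(b), the function $t\mapsto\mu(K(t\mb e_i))=F_i(-s_it^{1/q})$ has a negative derivative for $t\ge y/2$. By (\ref{arch}) it takes the value $u$ at a point $y_i=y(1+O(\eps))$. This proves the first assertion. Applying it also with $G=1$, we may write
\begin{equation}
F_i^{-1}(u)=-s_iy_i^{1/q},\qquad H_i^{-1}(e^{-\xi_1})=-s_it_i^{1/q},\qquad t_i=\xi_1(1+O(\eps)). \label{yt}
\end{equation}

Next apply Theorem \ref{convex}(a) to $K(y_i\mb e_i)$, with $\tau=O(\eps)$. Both $\mu(K(y_i\mb e_i))$ and $\psi(y)$ equal $u$, so
\[
P\bigl(\mb Z\in K(\xi_1y_i\mb e_i/y)\bigr)=\exp\{-\xi_1+O(\eps^2\xi_1)\},
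\]
while $P(\mb Z\in K(t_i\mb e_i))=e^{-\xi_1}$. For $t$ between $t_i$ and $\xi_1y_i/y$, the derivative of $-\log P(\mb Z\in K(t\mb e_i))$ with respect to $\log t$ is at least $t-n\ge\xi_1/2$, by (\ref{mlip}). Hence
\begin{equation}
\xi_1y_i/y=t_i(1+O(\eps^2)), \label{fine}
\end{equation}
which is the second assertion.
\end{proof}

\section{Main result}
In addition to (\ref{level}), put
\[
\xi_\kappa=\xi(\kappa y),\qquad D=\kappa\xi_1/\xi_\kappa .
\]
By (\ref{lip}), $\xi_1\le\xi_\kappa\le\kappa\xi_1$ and $1\le D\le\kappa$.

\begin{Theorem}\label{main}
Let $\mb X$ satisfy (\ref{model}) and (\ref{mix}), and let $u$ be admissible. Then, with implied constants depending only on $q$,
\begin{enumerate}
\item[(a)] writing $x_i=D^{-1/q}H_i^{-1}(e^{-\xi_1})$,
\begin{equation}
\lambda_L(u)=\frac{\psi(\kappa y)}{u}\,e^{\xi_\kappa}H(x_1,\dots,x_d)\exp\{O(\eps^2\xi_\kappa)\}; \label{transfer}
\end{equation}
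\item[(b)] $\alpha(u)=(\xi_1/\xi_\kappa)(1+O(\eps))$;
\item[(c)] for all $u_1,\dots,u_d\in(0,u]$,
\[
\psi^{-1}(C(u_1,\dots,u_d))=Q(\psi^{-1}(u_1),\dots,\psi^{-1}(u_d))\,(1+O(\eps)).
\]
\end{enumerate}
In particular, the relative error in (\ref{transfer}) is $O(\xi_1^{-1}\log^2\xi_1)$ as $\xi_1\to\infty$. For given $q$, this holds uniformly in $u$, in the law of $G$, and over all parents with $n$, $\kappa$ and $1/p$ bounded.
\end{Theorem}

\begin{proof}
Let $\mb y=(y_1,\dots,y_d)$ and $\mb t=(t_1,\dots,t_d)$ be as in (\ref{yt}). Then $C(u,\dots,u)=\mu(K(\mb y))$. Monotonicity and homogeneity of $Q$ give
\begin{equation}
Q(\mb y)=\kappa y(1+O(\eps)),\qquad Q(\mb t)=\kappa\xi_1(1+O(\eps)). \label{Qs}
\end{equation}
Apply Theorem \ref{convex}(a) to $K(\mb y)$, with $\kappa y$ in the place of $y$ and $\tau=O(\eps)$:
\[
C(u,\dots,u)=\psi(\kappa y)e^{\xi_\kappa}P\Bigl(\mb Z\in K\Bigl(\frac{\xi_\kappa\mb y}{\kappa y}\Bigr)\Bigr)\exp\{O(\eps^2\xi_\kappa)\}.
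\]
By (\ref{fine}), the $i$th coordinate of $\xi_\kappa\mb y/(\kappa y)$ is $(t_i/D)(1+O(\eps^2))$. The last set therefore lies between two sets $K(s\mb t/D)$ with $s=1+O(\eps^2)$. Since $Q(\mb t/D)=O(\xi_\kappa)$, it follows from (\ref{mlip}) that each of them has probability
\[
P(\mb Z\in K(\mb t/D))\exp\{O(\eps^2\xi_\kappa)\}.
\]
As $P(\mb Z\in K(\mb t/D))=H(x_1,\dots,x_d)$, this proves (a).

For (b), put $\cI_0=\cI(K(\mb y))$ and $\cI_i=\cI(K(y_i\mb e_i))$. Regarded as a function of $u$, the quantile $y_i$ satisfies $d\log y_i/d\log u=-1/\cI_i$. For $u'$ near $u$, the set $K(\mb y(u'))$ lies between $K(s_+\mb y(u))$ and $K(s_-\mb y(u))$, where $s_+$ and $s_-$ are the largest and smallest of the ratios $y_i(u')/y_i(u)$. Letting $u'\to u$ gives
\begin{equation}
\min_{1\le i\le d}\frac{\cI_i}{\cI_0}\le\alpha(u)\le\max_{1\le i\le d}\frac{\cI_i}{\cI_0}. \label{between}
\end{equation}
By Theorem \ref{convex}(b), (\ref{lip}) and (\ref{Qs}), we have $\cI_i=\xi_1(1+O(\eps))$ for $i\ge1$ and $\cI_0=\xi_\kappa(1+O(\eps))$. This proves (b).

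Finally, Theorem \ref{quantile} at the levels $u_i$ shows that $C(u_1,\dots,u_d)=\mu(K(\mb y'))$, with $y_i'=\psi^{-1}(u_i)(1+O(\eps))$. Part (c) now follows from (\ref{arch}).
\end{proof}

Part (c) has the form of the Archimax construction of \citet{cape2000}, although $Q$ need not be a stable tail dependence function. If the model is fixed and $\xi$ is unbounded and regularly varying with index $\gamma$, integrating (b) gives (\ref{LT}) with tail order $\kappa^\gamma$. This agrees with \citet{hash2010} in the elliptical case, and $G=1$ gives tail order $\kappa$.

We next let $G$ be gamma with shape and rate $a$, so that $a=\eta/2$ for the skew $t$. Then $\psi(w)=(1+w/a)^{-a}$ and $\xi(w)=aw/(a+w)$. With $v=u^{1/a}=a/(a+y)$,
\begin{equation}
\xi_1=a(1-v),\qquad D=\kappa-(\kappa-1)v,\qquad \psi(\kappa y)/u=D^{-a}. \label{gammacase}
\end{equation}
Since $\xi_1$ lies between $\frac12\min(a,-\log u)$ and $\min(a,-\log u)$, it tends to infinity exactly when $a\to\infty$ and $u\to0^+$. Write $\lambda_L^0(u)$ for the tail dependence function of the parent.

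\begin{Theorem}\label{gamma}
Let $\mb X$ satisfy (\ref{model}), with $G$ gamma of shape and rate $a$, and suppose $\kappa>1$.
\begin{enumerate}
\item[(a)] If $u$ is admissible, then $\lambda_L$ exists, $\lambda_L^{-1/a}=\kappa(1+O(\eps))$, and
\begin{align}
1-\alpha(u)&=(1-1/\kappa+O(\eps))\,u^{1/a}, \label{local}\\
\log\frac{\lambda_L(u)}{\lambda_L}&=-a\log\bigl\{1-(1-1/\kappa)u^{1/a}\bigr\}\Bigl(1+O\Bigl(\frac{\eps\kappa}{\kappa-1}\Bigr)\Bigr). \label{resum}
\end{align}
\item[(b)] Fix $V$ and $A$, let $a\to\infty$ and $u\to0^+$, and let $\nu\in[0,\infty]$. Then
\begin{align*}
\lambda_L(u)/\lambda_L&\to e^{(1-1/\kappa)\nu} &&\text{if }au^{1/a}\to\nu,\\
\lambda_L(u)/\lambda_L^0(u)&\to e^{\kappa(\kappa-1)\nu/2} &&\text{if }(\log u)^2/a\to\nu .
\end{align*}
\end{enumerate}
\end{Theorem}

\begin{proof}
Formula (\ref{local}) is finer than Theorem \ref{main}(b) when $v$ is small, and needs a second expression for $\cI(K)$. If $f$ is the gamma density, then
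\[
\mu(s^{1/q}K)=\int_0^\infty P(\mb Z\in\beta^{1/q}K)\,s^{-1}f(\beta/s)\,d\beta .
\]
Differentiating gives $\cI(K)=a(1-g)$, with $g$ as in (\ref{index}). Eliminating $g$ between the two expressions,
\[
\cI(K)=\frac{aw^*}{a+w^*},\qquad w^*=\frac{a(w-r)}{a+r},\qquad |r|\le n.
\]
Both $a$ and $y$ are at least $\xi_1$. So the value of $w^*$ for $K(y_i\mb e_i)$ is $w_i^*=y(1+O(\eps))$, and its value for $K(\mb y)$ is $w_0^*=\kappa y(1+O(\eps))$. Hence
\[
1-\frac{\cI_i}{\cI_0}=\frac{a}{a+w_i^*}\Bigl(1-\frac{w_i^*}{w_0^*}\Bigr)=v\,(1-1/\kappa+O(\eps)),
\]
and (\ref{between}) gives (\ref{local}).

By Theorem \ref{main}(b), $\alpha(u)=\{1-(1-1/\kappa)v\}(1+O(\eps))$. Therefore
\[
\frac{d\log\lambda_L(u)}{dv}=\frac av\cdot\frac{1-\alpha(u)}{\alpha(u)}=\frac{a\,(1-1/\kappa+O(\eps))}{1-(1-1/\kappa)v}.
\]
This holds at almost every smaller level with the same error bound, and $\log\lambda_L(u)$ is locally absolutely continuous. Integration over $(0,v)$ shows that $\lambda_L$ exists and is positive, and gives (\ref{resum}). On the diagonal, Theorem \ref{main}(c) reads
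\[
\lambda_L(u)^{-1/a}-v=\kappa(1-v)(1+O(\eps)).
\]
Letting $u\to0^+$ completes (a).

The first limit in (b) follows from (\ref{resum}). For the second, note that $\lambda_L^0(e^{-\xi_1})=e^{\xi_1}P(\mb Z\in K(\mb t))$ and, by (\ref{mlip}),
\[
P(\mb Z\in K(\mb t/D))=P(\mb Z\in K(\mb t))\exp\{Q(\mb t)(1-1/D)+O(\log D)\}.
\]
Here $Q(\mb t)=\kappa\xi_1+O(\log\xi_1)$ and $D-1=(\kappa-1)\xi_1/a$. Substitution in (\ref{transfer}) gives
\[
\log\frac{\lambda_L(u)}{\lambda_L^0(e^{-\xi_1})}=a(D-1-\log D)+O\Bigl(\frac{\xi_1\log\xi_1}{a}\Bigr)+o(1).
\]
The first term on the right is at least a positive constant times $\xi_1^2/a$, so it dominates the second. Theorem \ref{main}(b) with $G=1$, integrated over $[u,e^{-\xi_1}]$, gives
\[
\log\frac{\lambda_L^0(e^{-\xi_1})}{\lambda_L^0(u)}=(\kappa-1+o(1))(-\log u-\xi_1).
\]
The two main terms are non-negative, so adding them yields
\[
\log\frac{\lambda_L(u)}{\lambda_L^0(u)}=(1+o(1))\,a\,j\Bigl(\frac{-\log u}{a}\Bigr)+o(1),
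\]
where $j(s)=(\kappa-1)s-\log\{\kappa-(\kappa-1)e^{-s}\}$. The function $j$ is increasing, and $j(s)\sim\kappa(\kappa-1)s^2/2$ as $s\to0^+$. The second limit follows, including the case $\nu=\infty$.
\end{proof}

For a skew normal parent, (\ref{transfer}) can be made explicit. Put
\[
\bs\delta=\frac{R\bs\theta}{\sqrt{1+\bs\theta^TR\bs\theta}},\qquad \Omega=\begin{pmatrix}1&-\bs\delta^T\\-\bs\delta&R\end{pmatrix},
\]
and let $\mb W=(W_0,\dots,W_d)^T\sim N(\mb0,\Omega)$. Then $SN_d(\bs\theta,R)$ is the law of $-(W_1,\dots,W_d)^T$ given $W_0\ge0$. This is (\ref{model}) with $n=d+1$, $q=2$, and $V(\mb z)=\mb z^T\Omega^{-1}\mb z/2$ for $z_0\ge0$, $V(\mb z)=\infty$ otherwise.

Set $b_0=0$, and for $1\le i\le d$ define
\[
(b_i,\,g_i(t))=\begin{cases}
\bigl(\sqrt{1-\delta_i^2},\ 2\pi\delta_it/\sqrt{1-\delta_i^2}\bigr),&\delta_i>0;\\
(1,\ \sqrt{4\pi t}),&\delta_i=0;\\
(1,\ \sqrt{\pi t}),&\delta_i<0.
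\end{cases}
\]
Then $s_i=\sqrt2\,b_i$. The univariate tail formulae of \citet{capi2010}, together with Mills' ratio when $\delta_i=0$, state that
\begin{equation}
H_i(-b_i\sqrt{2t})\sim e^{-t}/g_i(t),\qquad t\to\infty. \label{margin}
\end{equation}

Also $\kappa=\min\{\mb z^T\Omega^{-1}\mb z:\mb z\ge\mb b\}$. Let $\mb z^*$ be the minimiser and $\mb k=\Omega^{-1}\mb z^*$. The Kuhn--Tucker conditions give $\mb k\ge\mb0$ and $k_i(z_i^*-b_i)=0$, so $\kappa=\mb k^T\mb b$. At a maximiser of $z_i$ on $\{V\le1\}$, $i\ge1$, the vector $\Omega^{-1}\mb z$ is supported on $\{0,i\}$ and has positive $i$th entry. No point can therefore maximise two such coordinates, and $\kappa>1$.

With indices ranging over $0,\dots,d$, put $S=\{i:k_i>0\}$, $J=\{i\notin S:z_i^*=b_i\}$ and
\[
B=\frac{2P(\mb W_J\ge\mb0\mid\mb W_S=\mb0)}{(4\pi)^{|S|/2}\sqrt{\det\Omega_{SS}}\,\prod_{i\in S}k_i},
\]
where the probability is $1$ if $J$ is empty.

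\begin{Corollary}\label{sn}
Fix $d$, $R$ and $\bs\theta$. Let $\mb X=\mb Y/\sqrt G$, where $\mb Y\sim SN_d(\bs\theta,R)$ and the independent variable $G$ satisfies (\ref{mix}). As $\xi_1\to\infty$, uniformly in $u$ and in the law of $G$,
\begin{equation}
\lambda_L(u)\sim B\,\frac{\psi(\kappa y)}{u}\Bigl(\frac D{\xi_1}\Bigr)^{|S|/2}\prod_{i=1}^dg_i(\xi_1)^{k_ib_i/D}. \label{explicit}
\end{equation}
For the skew $t$, both (\ref{cross}) and (\ref{explicit}) hold as $\eta\to\infty$ and $u\to0^+$ in any manner, with (\ref{gammacase}) and $a=\eta/2$. In this limit $\lambda_L(u)\sim\lambda_L^0(u)$ if and only if $\log u=o(\sqrt\eta)$, and $\lambda_L(u)\sim\lambda_L$ if and only if $\eta u^{2/\eta}\to0$.
\end{Corollary}

\begin{proof}
We need the normal orthant asymptotics of \citet{hash2003} with a small shift $\bs\zeta$, and include the argument. Writing $\mb W=r\mb z^*+\bs\zeta+\mb w$,
\begin{align*}
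P(\mb W\ge r\mb b+\bs\zeta)&=\exp\{-\tfrac12\kappa r^2-r\mb k^T\bs\zeta-\tfrac12\bs\zeta^T\Omega^{-1}\bs\zeta\}\\
&\quad\times\int_{\mb w\ge-r(\mb z^*-\mb b)}e^{-r\mb k^T\mb w-\bs\zeta^T\Omega^{-1}\mb w}\phi_{d+1}(\mb w,\Omega)\,d\mb w .
\end{align*}
Replace $\mb w_S$ by $\mb w_S/r$. For $|\bs\zeta|\le1$, the new integrand is bounded by a constant times $\exp(-\mb k_S^T\mb w_S-c'|\mb w_{S^c}|^2)$ for some $c'>0$, and $\mb w_S\ge\mb0$ on the domain. By dominated convergence, as $r\to\infty$ and $\bs\zeta\to\mb0$,
\begin{equation}
2P(\mb W\ge r\mb b+\bs\zeta)\sim B\,(r^2/2)^{-|S|/2}\exp\{-\tfrac12\kappa r^2-r\mb k^T\bs\zeta\}. \label{orthant}
\end{equation}

The value of $H$ in (\ref{transfer}) is the left-hand side of (\ref{orthant}), with
\[
r=\sqrt{2\xi_1/D},\qquad \zeta_0=0,\qquad \zeta_i=rb_i\bigl(\sqrt{t_i/\xi_1}-1\bigr).
\]
By (\ref{margin}), $t_i=\xi_1-\log g_i(\xi_1)+o(1)$. Since $1\le D\le\kappa$, we have $r\to\infty$ and $\bs\zeta\to\mb0$ uniformly. Moreover
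\[
\tfrac12\kappa r^2=\xi_\kappa,\qquad r\mb k^T\bs\zeta=-\frac1D\sum_{i=1}^dk_ib_i\log g_i(\xi_1)+o(1).
\]
This proves (\ref{explicit}). The statements about the skew $t$ follow from Theorem \ref{gamma}, the two converses by passing to subsequences.
\end{proof}

Take, for example, the bivariate skew $t$ with $\theta_1=\theta_2=\theta$, where
\[
\xi_1=\tfrac\eta2(1-u^{2/\eta}),\qquad D=\kappa-(\kappa-1)u^{2/\eta}.
\]
Let $\rho$ be the off-diagonal entry of $R$. If $\theta>0$, then $S=\{0,1,2\}$ and
\[
\lambda_L(u)\sim\frac{D^{(3-\eta)/2}\,(2\pi\ell\xi_1)^{\kappa/D}}{2\ell\kappa^2\sqrt{\kappa-1}\,(\pi\xi_1)^{3/2}},
\]
with $\kappa=1+\frac{1-\rho}{1+\rho}(1+2\theta^2(1+\rho))$ and $\ell=\theta(1+\rho)/\sqrt{1+\theta^2(1-\rho^2)}$. If $\theta<0$, then $S=\{1,2\}$, $\kappa=2/(1+\rho)$ and
\[
\lambda_L(u)\sim\frac{1+\rho}2\sqrt{\frac{1+\rho}{1-\rho}}\;D^{1-\eta/2}(\pi\xi_1)^{\kappa/(2D)-1}.
\]
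For $G=1$ one reads $\xi_1=-\log u$, $D=1$ and $u^{\kappa-1}$ for $D^{-\eta/2}$. The two displays then become the two cases of Theorem 2 of \citet{fung2015}, constants included. The change of form at $\theta=0$ comes only from expanding $H$ and the $H_i$, since (\ref{transfer}) itself is uniform for $\bs\theta$ in bounded sets.

Theorem \ref{gamma}(a) also shows how the skew normal tail order is contained in (\ref{trate}). Letting first $u\to0^+$ and then $\eta\to\infty$,
\[
\lambda_L^{-2/\eta}\to\kappa,\qquad \frac{2\,\mathcal K(\eta,R,\bs\theta)}{\eta\,\lambda_L}\to1-\frac1\kappa .
\]
Our error bounds tend to zero only as $\xi_1\to\infty$. For fixed $\eta$ they do not vanish with $u$, and (\ref{trate}) remains the sharper statement there.

The corresponding results for the upper tail follow on replacing $A$ by $-A$, provided $P(Y_1>0,\dots,Y_d>0)>0$. For a skew normal parent this amounts to replacing $\bs\theta$ by $-\bs\theta$.

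\end{document}
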